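# The exact stepsize region for O(1/N) gap bounds of primal-dual algorithms with 2m operator products per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primal-dual algorithms for the convex-concave saddle-point problem with coupling operator $K$ may admit larger stepsizes when extra products with $K$ and $K^\top$ are spent on correction steps. We determine how far this can go. The stepsizes $\tau,\sigma$ are measured by the $\mathcal O(1/N)$ gap bound that they certify, where the bound is a quadratic form in $x$, $y$, $Kx$ and $K^\top y$. We consider all deterministic methods whose iterations contain $2m$ products and, at fixed positions, one evaluation of each proximal map. Such a method can asymptotically guarantee a given bound, in all dimensions and for all $\|K\|^2\le L$, if and only if one of $m$ explicit systems of $2m$ scalar inequalities is solvable. A solution yields a stationary algorithm with six state vectors, whose damped version converges whenever a saddle point exists. Infeasibility yields a box-constrained bilinear game on which the bound fails. In particular, the supremum of the certifiable values of $\tau\sigma L$ is $4m^2$. It is $4$ for every $m$ if the bound may not involve $\|Kx\|^2$ and $\|K^\top y\|^2$, and we find the exact weight of these terms at which quadratic growth in $m$ begins.

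**Keywords:** Saddle-point problem, primal-dual algorithm, stepsize condition, lower complexity bound

**AMS subject classifications.** 65K10, 65Y20, 90C25, 90C47

## 1 Introduction

We study the saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y).\tag{1.1}$$

Here $\mathcal X,\mathcal Y$ are finite-dimensional Euclidean spaces, $f,g$ are proper closed convex functions, and $K$ is linear with $\|K\|^2\le L$. A splitting algorithm reaches these data through proximal evaluations and *products*, a product being one application of $K$ or of $K^\top$. Our question is how large the stepsizes can be for a given number of products per proximal step.

### 1.1 Notation

We write $u=(x,y)$, $\Omega=\operatorname{dom}f\times\operatorname{dom}g$ and $\operatorname{prox}_{hf}(z)=\arg\min_x\{f(x)+\frac1{2h}\|x-z\|^2\}$. For $d\in\mathbb R^3$, a vector $z$ and a triple of vectors $\xi=(\xi_1,\xi_2,\xi_3)$, put

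$$d\cdot\xi=\sum_i d^{(i)}\xi_i,\qquad d\otimes z=(d^{(1)}z,d^{(2)}z,d^{(3)}z),\qquad \bar d=(d^{(1)},d^{(2)},0).$$

Also $\mathbf e=(0,0,1)$.

### 1.2 Related work

The Chambolle–Pock method (CP-PPA) [6] uses two products per iteration and converges when $\tau\sigma L<1$. It can be over-relaxed [7, 8], and its convergence range has been extended to $\tau\sigma L<4/3$ and to other extrapolation parameters [2, 9, 11, 14, 20]. Bai, Chen, Yu and Zhang [1] asked whether correcting both variables enlarges the range further. Their algorithm G-AFBA is

$$\begin{cases}\tilde x=\operatorname{prox}_{\tau f}(x-\tau K^\top y),\qquad \tilde y=\operatorname{prox}_{\sigma g}\big(y+\sigma K[\tilde x+\alpha(\tilde x-x)]\big),\\ x^+=\tilde x-(1-\alpha)\mu\tau K^\top(\tilde y-y),\qquad y^+=\tilde y+(1-\alpha)(1-\mu)\sigma K(\tilde x-x).\end{cases}\tag{1.2}$$

It uses four products and allows $\tau\sigma L<9/(3+2\sqrt3)\approx1.39$ for $(\alpha,\mu)=(1/3,1/2)$. The schemes of Boţ and Hendrich [4] and of Xu [22] allow $\tau\sigma L<4$. Each of these results concerns one family of algorithms.

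Lower bounds for general first-order methods give the optimal order of the number of products [16, 18] or proximal evaluations [21]. Polynomial acceleration is an established way of exchanging other oracle calls for products under spectral assumptions on $K$; see [13, 19]. These results concern orders of magnitude and do not give an exact exchange rate.

We borrow several ideas. Our metric comes from the dilation that identifies CP-PPA with Douglas–Rachford splitting [17]. Reading an algorithm from a semidefinite certificate follows the spirit of [10]. Moving between families of states with equal Gram matrices is an idea from quantum query algorithms [3]. The lower bound uses chains and resisting oracles as in [16, 18, 21], and Section 5.2 adapts an argument of Jeltsch and Nevanlinna [12].

### 1.3 The algorithm and contribution

The parameters inside the proximal maps do not measure progress. Case 4 of Section 4 gives a convergent method with two products in which they are arbitrarily large. We therefore measure stepsizes by the guarantee that they provide. For weights $p,q\ge0$ and $\lambda\in\mathbb R$, consider the bound

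$$\mathcal L(x_N,y)-\mathcal L(x,y_N)\le\frac{\Phi_\lambda(u)}{2N},\qquad\forall u\in\Omega,\tag{1.3}$$

on the output $(x_N,y_N)$ of $N$ iterations started at the origin, where

$$\Phi_\lambda(u)=\frac{\|x\|^2}{\tau}+\frac{\|y\|^2}{\sigma}+p^2\tau\|K^\top y\|^2+q^2\sigma\|Kx\|^2+2\lambda\langle Kx,y\rangle.\tag{1.4}$$

The ergodic estimates of CP-PPA and G-AFBA imply bounds of this form with their own $\tau$ and $\sigma$.

**Definition 1.1** A *method of width $m$* is a deterministic algorithm that accesses $f,g,K$ only through proximal evaluations and products. Each iteration contains $2m$ products and one evaluation of each proximal map, and the positions of these two evaluations are the same in all iterations. Query points, proximal parameters, the choice between $K$ and $K^\top$, and the output may depend arbitrarily on earlier answers.

We call $(\tau,\sigma,p,q)$ *attainable with width $m$* if, for every $N$, some method of width $m$ and some $\lambda$ satisfy (1.3) with its right side multiplied by $1+o(1)$ as $N\to\infty$. This is required uniformly over all problems (1.1), in all dimensions, with $\|K\|^2\le L$.

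Put $\ell=\sqrt{\tau\sigma L}$. Let $p_k=p$ for even $k$ and $p_k=q$ for odd $k$. For $j\in\{1,\dots,m\}$, let $\delta_k=1$ if $k\bmod 2m\in\{1,\dots,2j-1\}$, and $\delta_k=0$ otherwise. Our stepsize condition asks for $\lambda\in\mathbb R$ and a $2m$-periodic sequence $s_k\in[-1,1]$ with

$$\ell\,\big|\lambda+\delta_k-p_ks_k-p_{k+1}s_{k+1}\big|\le\sqrt{(1-s_k^2)(1-s_{k+1}^2)},\qquad k=0,\dots,2m-1.\tag{1.5}$$

**Theorem 1.1** *Let $m\ge1$, $\tau,\sigma,L>0$ and $p,q\ge0$. Then $(\tau,\sigma,p,q)$ is attainable with width $m$ if and only if (1.5) is solvable for some $j$. In that case Algorithm 3.1 with $\rho=1$ satisfies (1.3) for every $N$. With $\rho\in(0,1)$ it satisfies (1.3) up to the factor $1/\rho$, and its proximal points converge to a saddle point whenever one exists.*

We comment on three aspects of this result.

(I) **One algorithm covers the whole region.** Algorithm 3.1 performs $2m$ alternating reflections, each using one product. Two of them contain the proximal maps. The others are crossing corrections, as in the second line of (1.2). The state consists of three primal and three dual vectors, whatever $m$ is.

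(II) **The region cannot be enlarged.** Within Definition 1.1, necessity allows unlimited memory, adaptive parameters and nonlinear updates. The Lagrange multipliers associated with (1.5) supply the entries of a hard instance.

(III) **There are three explicit regimes.** If $\min\{p,q\}<1/2$, then $\tau\sigma L$ is bounded independently of $m$. At $p=q=1/2$ its largest value is of order $m^2$. Over all weights its supremum is exactly $4m^2$. Table 1 collects these conclusions, and Theorem 4.1 gives a closed formula for the limit $q\to\infty$.

| Method | Products | Weights | Certified $\tau\sigma L$ |
|---|---|---|---|
| CP-PPA [6, 7] | 2 | $p=q=0$ | $1$ |
| Over-relaxed CP-PPA [7] | 2 | $p=q=0$ | up to $4$ |
| G-AFBA, $(\alpha,\mu)=(1/3,1/2)$ [1] | 4 | finite | up to about $1.39$ |
| Algorithm 3.1 | $2m$ | $p=q=1/2$ | $0.81m^2$ |
| Algorithm 3.1 | $2m$ | large | any value below $4m^2$ |
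| Limit for all methods of width $m$ | $2m$ | $p=q=0$ | $4$ |
| Limit for all methods of width $m$ | $2m$ | arbitrary | $4m^2$ |

Table 1: Stepsize products certified in the sense of (1.3).

### 1.4 Organization of the paper

Section 2 studies (1.5) and builds a metric from its solutions. Section 3 presents the algorithm and proves Theorem 1.1. Section 4 derives explicit regions and recovers known methods. Section 5 gives separate oracle counts and a stepsize limit that requires only stability.

## 2 Preliminaries

We first derive the multipliers needed for the lower bound. We then turn a solution of (1.5) into the coefficients of an algorithm.

### 2.1 Reformulation of the stepsize condition

Fix $j$. Introduce a variable $\Delta$, and write

$$r_k=\lambda+\Delta\delta_k-p_ks_k-p_{k+1}s_{k+1},\qquad c_k=\sqrt{1-s_k^2}.$$

Define

$$\Delta_j=\max_{\Delta,\lambda,s}\Big\{\Delta:\ M_k:=\begin{bmatrix}1-s_k^2&\ell r_k\\ \ell r_k&1-s_{k+1}^2\end{bmatrix}\succeq0,\quad k=0,\dots,2m-1\Big\},\tag{2.1}$$

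where $s$ is $2m$-periodic. The constraints with $\Delta=1$ are exactly (1.5).

**Lemma 2.1** *The maximum in (2.1) is attained, and (1.5) is solvable if and only if $\Delta_j\ge1$. Moreover, there are $2m$-periodic sequences $A_k,B_k\ge0$ and $E_k$, with $E_k^2\le\ell^2A_kB_k$, such that $C_k=A_k+B_{k-1}$ and $F_k=E_{k-1}+E_k$ satisfy*

$$\sum_{k=0}^{2m-1}E_k=0,\qquad\sum_{k=1}^{2j-1}E_k=-\frac12,\qquad\sum_{k=0}^{2m-1}\Big(C_k+p_k^2\frac{F_k^2}{C_k}\Big)\le\Delta_j.\tag{2.2}$$

*Here $C_k=0$ forces $E_{k-1}=E_k=0$, and we read $0/0$ as $0$.*

**Proof.** We have $\sum_{k=0}^{2m-1}(-1)^{k+1}r_k=\Delta$, so $|\Delta|\le2m/\ell$ on the feasible set. This set is therefore compact. It contains the origin, and it is convex because $M_k$ is concave in the semidefinite order. Scaling a maximizer proves the first statement.

At the origin every $M_k$ is the identity, so Slater's condition holds. The multiplier theorem for convex programs with cone constraints [15, Section 8.3] gives matrices

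$$\begin{bmatrix}A_k&E_k/\ell\\E_k/\ell&B_k\end{bmatrix}\succeq0$$

such that the Lagrangian is at most $\Delta_j$ everywhere. That is, for all real $\Delta,\lambda,s_k$,

$$\Delta\Big(1+2\sum_k\delta_kE_k\Big)+2\lambda\sum_kE_k+\sum_k\big[C_k(1-s_k^2)-2p_kF_ks_k\big]\le\Delta_j.$$

The coefficients of $\Delta$ and $\lambda$ must vanish. Maximizing over each $s_k$ gives the last part of (2.2). □

### 2.2 Some operators and properties

Let $(\lambda,s)$ solve (1.5), and put $\lambda_k=\lambda+\delta_k$. Choose unit vectors $v_0,\dots,v_{2m+1}\in\mathbb R^3$ with third coordinates $s_k$ such that

$$\ell^{-1}\langle\bar v_k,\bar v_{k+1}\rangle+p_ks_k+p_{k+1}s_{k+1}=\lambda_k,\qquad k=0,\dots,2m.\tag{2.3}$$

They can be chosen successively. The planar vectors $\bar v_k,\bar v_{k+1}$ have lengths $c_k,c_{k+1}$, and (1.5) says that the required inner product is at most $c_kc_{k+1}$ in absolute value.

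The pairs $(\bar v_{2m},\bar v_{2m+1})$ and $(\bar v_0,\bar v_1)$ have the same Gram matrix. Hence some orthogonal $3\times3$ matrix $R$ satisfies $R\mathbf e=\mathbf e$, $Rv_{2m}=v_0$ and $Rv_{2m+1}=v_1$.

On states $\omega=(\xi,\eta)\in\mathcal X^3\times\mathcal Y^3$, define

$$\|\omega\|_H^2=\|\xi\|^2+\|\eta\|^2+\frac2{\sqrt L}\big(\langle K\xi_1,\eta_1\rangle+\langle K\xi_2,\eta_2\rangle\big).$$

This form is positive semidefinite since $\|K\|^2\le L$. The matrix $R$ acts on the three components of both $\xi$ and $\eta$, and it preserves $\|\cdot\|_H$. If $i$ and $i'$ are the even and odd members of $\{k,k+1\}$, set

$$\Lambda_ku=\Big(\tau^{-1/2}v_i\otimes x+p\sqrt\tau\,\mathbf e\otimes K^\top y,\ \ \sigma^{-1/2}v_{i'}\otimes y+q\sqrt\sigma\,\mathbf e\otimes Kx\Big).$$

Let $d_k=v_{k+2}-v_k$ for $0\le k<2m$. Subtracting consecutive equations in (2.3) gives

$$\ell^{-1}\langle\bar d_k,\bar v_{k+1}\rangle+p_kd_k^{(3)}=\lambda_{k+1}-\lambda_k.\tag{2.4}$$

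The right side is $1$ for $k=0$, is $-1$ for $k=2j-1$, and vanishes otherwise. In particular, $d_0$ and $d_{2j-1}$ are nonzero. For $d_k\ne0$ define

$$\begin{aligned}k\text{ even:}\quad&h_k=\frac{2\tau}{\|d_k\|^2},&&D_kz=\frac{(d_k\otimes z,\,0)}{\sqrt\tau},&&D_k^*\omega=\frac{d_k\cdot\xi+L^{-1/2}K^\top(\bar d_k\cdot\eta)}{\sqrt\tau};\\ k\text{ odd:}\quad&h_k=\frac{2\sigma}{\|d_k\|^2},&&D_kz=\frac{(0,\,d_k\otimes z)}{\sqrt\sigma},&&D_k^*\omega=\frac{d_k\cdot\eta+L^{-1/2}K(\bar d_k\cdot\xi)}{\sqrt\sigma}.\end{aligned}$$

Then $\langle D_kz,\omega\rangle_H=\langle z,D_k^*\omega\rangle$ and $\|D_kz\|_H^2=\frac2{h_k}\|z\|^2$. Evaluating $D_k^*$ costs one product.

**Proposition 2.1** *For all $u$ we have $\|\Lambda_ku\|_H^2=\Phi_{\lambda_k}(u)$ and $R\Lambda_{2m}u=\Lambda_0u$. If $d_k=0$, then $\Lambda_{k+1}=\Lambda_k$. If $d_k\neq0$ and $k$ is even, then*

$$\Lambda_{k+1}u=\Lambda_ku+D_kx,\qquad D_k^*\Lambda_ku=-\frac{x}{h_k}+(\lambda_{k+1}-\lambda_k)K^\top y.\tag{2.5}$$

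*For odd $k$ the same holds with $(x,K^\top y)$ replaced by $(y,Kx)$.*

**Proof.** Expanding $\|\Lambda_ku\|_H^2$ gives the first four terms of (1.4), plus $2\langle Kx,y\rangle$ times the left side of (2.3). The statements about $R$ and $\Lambda_{k+1}-\Lambda_k$ follow from the definitions. For even $k$,

$$D_k^*\Lambda_ku=\frac{\langle d_k,v_k\rangle}{\tau}x+\big(\ell^{-1}\langle\bar d_k,\bar v_{k+1}\rangle+pd_k^{(3)}\big)K^\top y.$$

Since $v_k$ and $v_{k+2}$ are unit vectors, $\langle d_k,v_k\rangle=-\|d_k\|^2/2$. Now (2.4) gives (2.5). The odd case is symmetric. □

## 3 Convergence analysis

This section proves global convergence and the ergodic bound for the following algorithm, and then the matching lower bound.

**Algorithm 3.1: Alternating reflections of width $m$.**

**Initialization:** Take a solution of (1.5), the data of Section 2.2, and $\rho\in(0,1]$. Set $\omega^0=0$.

**for** $n=0,1,\dots$

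1. Set $\omega=\omega^n$.
2. For $k=0,\dots,2m-1$ with $d_k\ne0$:
   - compute $z=-h_kD_k^*\omega$;
   - if $k=0$, replace $z$ by $\tilde x^n:=\operatorname{prox}_{h_kf}(z)$;
   - if $k=2j-1$, replace $z$ by $\tilde y^n:=\operatorname{prox}_{h_kg}(z)$;
   - update $\omega\leftarrow\omega+D_kz$.
3. Set $T\omega^n:=R\omega$ and $\omega^{n+1}=(1-\rho)\omega^n+\rho T\omega^n$.

**end for**

**Output after $N$ iterations:** $x_N=\frac1N\sum_{n<N}\tilde x^n$ and $y_N=\frac1N\sum_{n<N}\tilde y^n$.

The algorithm has width $m$, with skipped steps counted as dummy products. Since $\|d_k\|\le2$, its proximal parameters are at least $\tau/2$ and $\sigma/2$.

### 3.1 Global convergence

**Lemma 3.1** *The map $T$ is nonexpansive for $\|\cdot\|_H$, and the proximal points $(\tilde x,\tilde y)$ computed from $\omega$ are Lipschitz functions of $\omega$ for this seminorm. For every $u\in\Omega$,*

$$\|T\omega-\Lambda_0u\|_H^2\le\|\omega-\Lambda_0u\|_H^2-2\big[\mathcal L(\tilde x,y)-\mathcal L(x,\tilde y)\big].\tag{3.1}$$

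**Proof.** Inner step $k$ has the form

$$\omega^+=\omega+D_kz,\qquad D_k^*\omega=-z/h_k-\zeta.\tag{3.2}$$

Here $\zeta\in\partial f(z)$ for $k=0$, $\zeta\in\partial g(z)$ for $k=2j-1$, and $\zeta=0$ otherwise. If $(\omega,z,\zeta)$ and $(\omega',z',\zeta')$ both satisfy the linear relations (3.2), then

$$\begin{aligned}\|\omega^+-\omega'^+\|_H^2-\|\omega-\omega'\|_H^2&=2\langle z-z',D_k^*(\omega-\omega')\rangle+\tfrac2{h_k}\|z-z'\|^2\\&=-2\langle z-z',\zeta-\zeta'\rangle.\end{aligned}\tag{3.3}$$

Monotonicity of subdifferentials shows that every step, and hence $T$, is nonexpansive. The Cauchy–Schwarz inequality gives $\|D_k^*\omega\|\le\sqrt{2/h_k}\,\|\omega\|_H$. Together with nonexpansiveness of proximal maps, this proves the Lipschitz property.

By Proposition 2.1, the states $\omega'=\Lambda_ku$ and $\omega'^+=\Lambda_{k+1}u$ also satisfy (3.2). For them $(z',\zeta')=(x,-K^\top y)$ at $k=0$, $(z',\zeta')=(y,Kx)$ at $k=2j-1$, and $\zeta'=0$ otherwise. Sum (3.3) over $k$ and apply $R$. For some $f'\in\partial f(\tilde x)$ and $g'\in\partial g(\tilde y)$, we obtain

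$$\|T\omega-\Lambda_0u\|_H^2=\|\omega-\Lambda_0u\|_H^2-2\langle\tilde x-x,f'+K^\top y\rangle-2\langle\tilde y-y,g'-Kx\rangle.$$

The subgradient inequalities for $f$ and $g$ now give (3.1). □

**Theorem 3.1** *Suppose that (1.5) holds, $\rho\in(0,1)$, and (1.1) has a saddle point. Then $(\tilde x^n,\tilde y^n)$ converges to a saddle point.*

**Proof.** The quotient of the state space by the null space of $\|\cdot\|_H$ is Euclidean. By Lemma 3.1, $T$ and the proximal points are well defined on it. If $u^*$ is a saddle point, then (3.1) with $u=u^*$ and $\omega=\Lambda_0u^*$ shows that $\Lambda_0u^*$ is a fixed point in the quotient.

The Krasnosel'skiĭ–Mann theorem [5, Chapter 5] states that the iterates of $(1-\rho)I+\rho T$ converge to a fixed point if $T$ is nonexpansive on a Euclidean space and has a fixed point. Let $\omega^\infty$ be the limit of $\omega^n$. Then $(\tilde x^n,\tilde y^n)$ converges to the proximal points $(\tilde x,\tilde y)$ of $\omega^\infty$. At $\omega^\infty$, inequality (3.1) reads $\mathcal L(\tilde x,y)\le\mathcal L(x,\tilde y)$ for all $u\in\Omega$. Thus $(\tilde x,\tilde y)$ is a saddle point. □

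### 3.2 Sublinear rate of convergence

**Theorem 3.2** *Suppose that (1.5) holds and $\rho\in(0,1]$. For all $N\ge1$ and $u\in\Omega$,*

$$\mathcal L(x_N,y)-\mathcal L(x,y_N)\le\frac{\Phi_\lambda(u)}{2\rho N}.$$

**Proof.** Convexity of $\|\cdot\|_H^2$ and (3.1) yield

$$2\rho\big[\mathcal L(\tilde x^n,y)-\mathcal L(x,\tilde y^n)\big]\le\|\omega^n-\Lambda_0u\|_H^2-\|\omega^{n+1}-\Lambda_0u\|_H^2.$$

Sum over $n<N$, apply Jensen's inequality, and use $\|\Lambda_0u\|_H^2=\Phi_\lambda(u)$. □

Starting from $\omega^0=\Lambda_0u^0$ costs two more products and replaces $\Phi_\lambda(u)$ by $\Phi_\lambda(u-u^0)$.

### 3.3 A matching lower bound

For a method of width $m$, let $\pi_f$ and $\pi_g$ be the numbers of products that precede the two proximal evaluations within an iteration. Its *offset* is the $j\in\{1,\dots,m\}$ for which $\pi_g-\pi_f$ is congruent to $2j-1$ or $2j$ modulo $2m$.

**Theorem 3.3** *There is a constant $C$, depending only on $m,\ell,p,q$, with the following property. For every $N$ and every method of width $m$ and offset $j$, there are a problem (1.1) with $\|K\|^2\le L$ and a point $u\in\Omega$ such that*

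$$\mathcal L(x_N,y)-\mathcal L(x,y_N)\ge\frac12,\qquad\Phi_\lambda(u)\le N\Delta_j+C\quad\text{for all }\lambda.\tag{3.4}$$

*Both $f$ and $g$ are linear functions restricted to compact boxes, so a saddle point exists. With $2m/\ell$ in place of $\Delta_j$, the conclusion also holds for methods that make any dimension-independent number of proximal evaluations, at any positions.*

**Proof.** *Step 1: the operator.* Take the sequences of Lemma 2.1, and let $M=2m(N+3)$. Consider a path with vertices $0,\dots,M$. Attach orthonormal vectors $e_i\in\mathcal X$ to the even vertices and orthonormal vectors $e_i\in\mathcal Y$ to the odd ones. These vectors will be chosen in Step 3.

Let $a_i=\sqrt{\tau C_i}$ for even $i$ and $a_i=\sqrt{\sigma C_i}$ for odd $i$. Define

$$x=\sum_{i\text{ even}}a_ie_i,\qquad y=\sum_{i\text{ odd}}a_ie_i.$$

Let $K$ have the entry $K_k=E_k/(a_ka_{k+1})$ between $e_k$ and $e_{k+1}$, for $0\le k<M$, and no other entries. Then $|K_k|\le\sqrt L\sqrt{A_k/C_k}\sqrt{B_k/C_{k+1}}$. The two fractions attached to any vertex sum to at most one. The Cauchy–Schwarz inequality over the edges therefore gives $|\langle Kx',y'\rangle|\le\sqrt L\|x'\|\|y'\|$ for all $x',y'$.

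Edge $k$ contributes $E_k$ to $\langle Kx,y\rangle$. Since $M$ is a multiple of $2m$, (2.2) gives $\langle Kx,y\rangle=0$. At an interior vertex $i$, the coordinate of $K^\top y$ or of $Kx$ is $F_i/a_i$. This vertex thus contributes $C_i+p_i^2F_i^2/C_i$ to (1.4). The two end vertices contribute an amount independent of $N$. The second part of (3.4) follows from (2.2).

*Step 2: the functions.* Split the even vertices into the first cell $\{0\}$ and the cells lying in the intervals $(2m(c-1),2mc]$, $c\ge1$. Split the odd vertices into the first cell $\{1,3,\dots,2j-1\}$ and the cells lying in the same intervals shifted by $2j-1$. Let $x^{[c]},y^{[c]}$ be the restrictions of $x,y$ to these cells, with $c=0$ for the first ones.

Let $\phi$ be the restriction of $-K^\top y$ to the first even cell, and $\psi$ that of $Kx$ to the first odd cell. Define

$$f=\langle\phi,\cdot\rangle\ \text{ on }\sum_c[-1,1]\,x^{[c]},\qquad g=\langle\psi,\cdot\rangle\ \text{ on }\sum_c[-1,1]\,y^{[c]},$$

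with value $+\infty$ elsewhere. Then $u\in\Omega$, and

$$f(x)+g(y)=-E_0+\sum_{k=0}^{2j-1}E_k=-\frac12.\tag{3.5}$$

A complete cell with $c\ge1$ that consists of interior vertices meets exactly $2m$ consecutive edges. For such cells, (2.2) gives

$$\langle K^\top y,x^{[c]}\rangle=0,\qquad\langle Kx,y^{[c]}\rangle=0.\tag{3.6}$$

*Step 3: the resisting oracle.* Take both dimensions larger than $M+2$ plus the number of queries. Choose $\kappa_0\in[2m,4m)$ with $\kappa_0+\pi_f\equiv0\pmod{2m}$, and fix $e_0,\dots,e_{\kappa_0}$.

When the $t$-th product is requested, choose $e_{\kappa_0+t}$ orthogonal to the earlier $e_i$ and to all query points in its space so far, including the current one. After the method stops, choose the remaining $e_i$ orthogonal to all queries and to the output. A query made when only $e_0,\dots,e_\kappa$ have been fixed is then orthogonal to every later $e_i$. The answer to a product therefore depends only on $e_0,\dots,e_{\kappa+1}$.

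The point $\operatorname{prox}_{hf}(z)$ is the sum of the projections of $z-h\phi$ onto the orthogonal segments $[-1,1]x^{[c]}$. At such a call $\kappa\equiv0\pmod{2m}$, so no even cell has vertices both in $[0,\kappa]$ and beyond $\kappa$. Cells beyond $\kappa$ contribute zero. At a call to $\operatorname{prox}_{hg}$ we have $\kappa\equiv2j-1$ or $2j$, and the same reasoning applies to the odd cells. Every answer can thus be given from the vectors already chosen, and it agrees with the final problem.

*Step 4: the gap.* If the output is outside $\Omega$, the gap is $+\infty$. Otherwise $x_N$ and $y_N$ are combinations of the vectors $x^{[c]}$ and $y^{[c]}$, and only cells meeting $[0,\kappa_0+2mN]$ contribute. These cells end before $M$. By (3.6) and the definitions of $\phi,\psi$,

$$f(x_N)+\langle Kx_N,y\rangle=0,\qquad g(y_N)-\langle Kx,y_N\rangle=0.$$

The gap therefore equals $-f(x)-g(y)$, which is $1/2$ by (3.5).

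For the last statement take $j=1$, $A_k=B_k=1/(2\ell)$ and $E_k=(-1)^k/2$. Then $F_k=0$, and (2.2) holds with $2m/\ell$ on the right. All cells may now be single vertices, because (3.6) holds vertex by vertex. Step 3 then permits proximal evaluations at any time. □

**Proof of Theorem 1.1.** Sufficiency and the assertions about Algorithm 3.1 are Theorems 3.1 and 3.2. If the parameters are attainable, Theorem 3.3 gives

$$1\le(1+o(1))\Big(\max_j\Delta_j+\frac CN\Big).$$

Hence $\Delta_j\ge1$ for some $j$, and Lemma 2.1 applies. □

## 4 Explicit regions and connections with other methods

For $t\ge0$, let $\chi(t)=\arctan\frac1{t\ell}\in(0,\pi/2]$ and

$$S_m(t)=2\sqrt{t^2+\ell^{-2}}\ \sin\big(\min\{m\chi(t),\pi/2\}\big).\tag{4.1}$$

**Theorem 4.1** *For every $j$ we have $\Delta_j\le\min\{S_m(p),S_m(q)\}$. For fixed $p$, $\Delta_j\to S_m(p)$ as $q\to\infty$.*

**Proof.** For odd $k$, combine the constraints on $r_k$ and $r_{k-1}$ in (2.1), and use $c_k\le1$. This gives

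$$\ell\,\big|\Delta\mathbf 1_{\{k=1\}}-p(s_{k+1}-s_{k-1})\big|\le c_{k-1}+c_{k+1},\qquad k=1,3,\dots,2m-1.\tag{4.2}$$

If $p=0$, then $\Delta\le2/\ell=S_m(0)$, with equality for $s=0$ and $\lambda=-1/\ell$.

Let $p>0$ and $\chi=\chi(p)$. Write $s_k=\sin\theta_k$ with $|\theta_k|\le\pi/2$. By the sum-to-product formulas, (4.2) for $k\ge3$ says that $|\theta_{k+1}-\theta_{k-1}|\le2\chi$. Since $\theta_{2m}=\theta_0$, the number $\vartheta=(\theta_2-\theta_0)/2$ is at most $(m-1)\chi$. The case $k=1$ then gives

$$\Delta\le2\cos\frac{\theta_0+\theta_2}2\,\sqrt{p^2+\ell^{-2}}\,\sin(\vartheta+\chi)\le S_m(p).$$

The same argument at even $k$, where the exceptional index is $2j$, gives $\Delta\le S_m(q)$.

For the limit, take $\vartheta=\min\{(m-1)\chi,\pi/2-\chi\}$. Let $\theta_2,\theta_4,\dots,\theta_{2m}$ be equally spaced from $\vartheta$ to $-\vartheta$. Then (4.2) holds with $\Delta=S_m(p)$. Multiply $\Delta$ and the even $s_k$ by any fixed factor in $(0,1)$. All inequalities in (4.2) become strict. Hence, for each odd $k$, there is a real $t_k$ with

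$$\ell|\Delta\delta_{k-1}-ps_{k-1}-t_k|<c_{k-1},\qquad\ell|\Delta\delta_k-ps_{k+1}-t_k|<c_{k+1}.$$

Set $\lambda=0$ and $s_k=t_k/q$ for odd $k$. Since these $c_k$ tend to $1$, the resulting point is feasible in (2.1) for large $q$. □

**Corollary 4.1** *The following statements hold for methods of width $m$.*

(i) *If $t=\min\{p,q\}<1/2$, attainability requires $\tau\sigma L\le4/(1-4t^2)$. For $p=q=0$ it is equivalent to $\tau\sigma L\le4$.*

(ii) *For $p=q=1/2$, the condition $\ell\le0.9m$ is sufficient, and $\ell\le2\cot\frac{\pi}{2m+2}$ is necessary.*

(iii) *For $p=q>\frac{m-1}{2m}$, it is sufficient that*

$$\ell\le2m\Big(1-\frac{(m-1)^2}{4m^2p^2}\Big).\tag{4.3}$$

*Thus every $\tau\sigma L<4m^2$ is attainable with suitable weights. No value above $4m^2$ is attainable with any weights, even with any dimension-independent number of proximal evaluations.*

**Proof.** (i) Necessity follows from $1\le S_m(t)\le2\sqrt{t^2+\ell^{-2}}$. For $\ell\le2$, the choice $s=0$, $\lambda=-1/2$ solves (1.5).

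(ii) With $\tan\chi=2/\ell$, we have $S_m(1/2)=\sin(\min\{m\chi,\pi/2\})/\cos\chi$. This is at least $1$ exactly when $(m+1)\chi\ge\pi/2$, which is the necessary condition.

For sufficiency, first let $m=2j-1$ be odd. Put $\lambda=-1/2$ and $\epsilon=\pi/(2m+4)$. For $1\le k\le m+1$, define

$$b_k=\frac{\cos k\epsilon}{\cos\epsilon}\ \ (k\text{ odd}),\qquad b_k=\frac{\sin k\epsilon}{\cos\epsilon}\ \ (k\text{ even}),\qquad s_k=1-b_k^2.$$

Then $0<b_k\le1$ and $s_1=s_{m+1}=0$. Extend $s$ by $s_{k+m}=-s_k$. Since $\lambda_{k+m}=-\lambda_k$, it suffices to check (1.5) for $1\le k\le m$.

For these $k$, the addition formulas give $b_k^2+b_{k+1}^2-1=\pm2b_kb_{k+1}\sin\epsilon$. The left side of (1.5) therefore equals $\ell b_kb_{k+1}\sin\epsilon$. Its right side is

$$b_kb_{k+1}\sqrt{2\mp4b_kb_{k+1}\sin\epsilon+b_k^2b_{k+1}^2}\ \ge\ b_kb_{k+1}\sqrt{2-4\sin^2\epsilon}.$$

Thus $\ell^2\le2/\sin^2\epsilon-4$ suffices. Moreover,

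$$\frac2{\sin^2\epsilon}-4\ge\frac{8(m+2)^2}{\pi^2}-4\ge0.81(m+1)^2.$$

For even $m$, use the method of width $m-1$ with two dummy products.

(iii) Take $j=1$, $\lambda=-1/(2m)$, and

$$s_{2i}=-s_{2i+1}=\frac{m+1-2i}{2mp},\qquad i=1,\dots,m.$$

The expression inside the absolute value in (1.5) equals $(-1)^{k+1}/(2m)$. Also $|s_k|\le(m-1)/(2mp)$. Hence (4.3) implies (1.5). The final assertion follows from the last part of Theorem 3.3. □

The following cases place known algorithms within this region.

- **Case 1 (over-relaxed CP-PPA [7, 8]).** Let $m=1$, $\ell=2$, $p=q=0$, $s=0$ and $\lambda=-1/2$. Then $v_{k+2}=-v_k$, and the state has the form $(v_0\otimes x/\sqrt\tau,\ v_1\otimes y/\sqrt\sigma)$. In these coordinates $T$ sends $(x,y)$ to $(2\tilde x-x,2\tilde y-y)$, where

  $$\tilde x=\operatorname{prox}_{\frac\tau2f}\big(x-\tfrac\tau2K^\top y\big),\qquad\tilde y=\operatorname{prox}_{\frac\sigma2g}\big(y+\tfrac\sigma2K(2\tilde x-x)\big).$$

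  This is CP-PPA with relaxation factor $2\rho$. By Corollary 4.1(i), no number of crossing corrections improves its limiting stepsize product for bounds with $p=q=0$.

- **Case 2 (the method of [4]).** Let $m=2$, and take the solution from Corollary 4.1(iii) with equality in (4.3). Again $v_{k+2}=-v_k$, and $T$ becomes

  $$\begin{aligned}x'&=2\operatorname{prox}_{\frac\tau2f}\big(x-\tfrac\tau4K^\top y\big)-x,&y'&=2\operatorname{prox}_{\frac\sigma2g}\big(y+\tfrac\sigma4Kx'\big)-y,\\x^+&=x'-\tfrac\tau2K^\top y',&y^+&=y'+\tfrac\sigma2Kx^+.\end{aligned}$$

  This is the scheme of Boţ and Hendrich with proximal parameters $\tau/2,\sigma/2$ and relaxation factor $2\rho$. For $m\le2$, known algorithms therefore approach the limit $4m^2$. Algorithm 3.1 does so for all $m$.

- **Case 3 (G-AFBA [1]).** The scheme (1.2) has width $2$. Its ergodic bound uses a metric computed in [1, Section 5.1]. The diagonal blocks have the forms $\tau^{-1}I+K^\top W_1K$ and $\sigma^{-1}I+KW_2K^\top$. The off-diagonal block has the form $\lambda K+KK^\top W_3K$. Here the $W_i$ are bounded uniformly over $\|K\|^2\le L$. The metric is therefore dominated by (1.4) for some finite $p,q$. Its stepsize product of about $1.39$ compares with the supremum $16$ at the same oracle cost.

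- **Case 4 (arbitrarily large proximal parameters).** Let $m=1$, $p=q=0$, $s=0$, $\lambda=-1/2$ and $0<\ell\le2$. Choose planar unit vectors with $\langle v_0,v_1\rangle=-\ell/2$, and set $v_2=v_0+\ell v_1$ and $v_3=v_1-\ell v_2$. These are unit vectors satisfying (2.3), and $h_0h_1L=4/\ell^2$. Theorem 3.1 applies however large this number is. The certified product $\ell^2$ decreases as it grows.

## 5 More extensions

We finish with a consequence for oracle complexity and with a version of the limit $4m^2$ that assumes no convergence rate.

### 5.1 Separate counts of proximal evaluations and products

When the proximal maps are expensive, their number can be controlled by the sizes of $Kx$ and $K^\top y$ at the comparison points instead of by $\|K\|$.

**Corollary 5.1** *Let $\mathcal B\subset\Omega$ be a set on which $\|x\|\le R_x$, $\|y\|\le R_y$, $\|K^\top y\|\le G_x$ and $\|Kx\|\le G_y$, with known positive constants. Put $\Gamma=R_xG_x+R_yG_y$. For $0<\varepsilon\le\Gamma$, Algorithm 3.1 with suitable parameters achieves*

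$$\sup_{u\in\mathcal B}\{\mathcal L(x_N,y)-\mathcal L(x,y_N)\}\le\varepsilon$$

*using $\mathcal O(\Gamma/\varepsilon)$ proximal evaluations and $\mathcal O((\Gamma+\sqrt LR_xR_y)/\varepsilon)$ products.*

**Proof.** Take $\tau=R_x^2/\Gamma$, $\sigma=R_y^2/\Gamma$, $p=q=1/2$ and $\rho=1$. Then $\ell=\sqrt LR_xR_y/\Gamma$. Use the solution from Corollary 4.1(ii) with the least odd $m\ge\ell/0.9$. It has $\lambda=-1/2$, so on $\mathcal B$ we have $\Phi_\lambda\le2\Gamma+\Gamma/4+\Gamma/2<3\Gamma$. By Theorem 3.2, $N=\lceil3\Gamma/(2\varepsilon)\rceil$ iterations suffice. □

### 5.2 Extension to merely stable methods

Consider a stationary method with any finite number of state vectors. Each iteration runs the same program, made of linear combinations with fixed scalar coefficients, proximal evaluations with fixed parameters, and at most $2m$ products. On the scalar problem $\mathcal L=txy$, one iteration is a matrix $T(t)$ whose entries are polynomials in $t$.

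Say that the method has *speed* $\varkappa>0$ if $T(t)$ has an eigenvalue $1+\mathrm i\varkappa t+o(t)$ as $t\downarrow0$. For (1.2),

$$T(t)=I+t\begin{bmatrix}0&-\tau\\\sigma&0\end{bmatrix}+\mathcal O(t^2),$$

so $\varkappa^2=\tau\sigma$.

**Theorem 5.1** *If such a method has speed $\varkappa$, and $T(t)$ has spectral radius at most $1$ for all real $|t|\le\sqrt L$, then $\varkappa^2L\le4m^2$.*

**Proof.** Give each product its own multiplier in place of $t$. The iteration matrix depends on each multiplier through an affine term of rank at most one. Its characteristic polynomial is therefore affine in each of them. Hence $\det(\zeta I-T(t))$ has degree at most $2m$ in $t$.

For complex $t$, let $\zeta_i(t)$ be the eigenvalues. Jensen's formula gives

$$V(t):=\sum_i\log^+|\zeta_i(t)|=\frac1{2\pi}\int_0^{2\pi}\log\big|\det(e^{\mathrm i\theta}I-T(t))\big|\,d\theta.$$

Thus $V$ is continuous and subharmonic. It vanishes on $[-\sqrt L,\sqrt L]$, and $V(t)\le2m\log|t|+\mathcal O(1)$ at infinity. By the maximum principle, $V$ is at most $2m$ times the Green function of the complement of this segment. In particular,

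$$V(-\mathrm is)\le2m\operatorname{arcsinh}(s/\sqrt L),\qquad s>0.$$

One eigenvalue branch has a Puiseux expansion beginning with $1+\mathrm i\varkappa t$, and this expansion also holds for complex $t$. Hence $V(-\mathrm is)\ge\varkappa s+o(s)$. Dividing by $s$ and letting $s\downarrow0$ gives $\varkappa\le2m/\sqrt L$. □

The impossibility results above are worst-case statements about deterministic methods. They do not exclude larger stepsizes on particular problems, such as the imaging problems tested in [1].
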